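# Estimating the Moderated Causal Excursion Odds Ratio When Nuisance Models Are Accurate Only at Unknown Decision Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-randomized trials with binary proximal outcomes can be analyzed on the odds ratio scale, but on that scale known randomization probabilities do not protect against a misspecified baseline risk. The doubly robust estimator of Yu and Qian (2025) needs one of two nuisance models to be correct at every decision point. It also needs the randomization to depend only on the chosen moderators. We remove the second requirement and weaken the first. When the feature distributions at different decision points overlap, our estimator is consistent if either model is correct at a single, unknown decision point. It is root-$n$ consistent if the product-rate condition holds there. These facts follow from a finite-sample oracle inequality that allows any number $T$ of decision points and any serial dependence. If the effect has size at most $\eta$ and the $k$-th smallest baseline error is at most $\varepsilon_k$, the estimator attains the rate $\min_k\{\eta\varepsilon_k^2+\sqrt{\log(eT/k)/n}\}$, which we prove is minimax. For general features we give a geometric condition that replaces overlap, and we show that it cannot be dropped. A one-step update is asymptotically normal when accurate and inaccurate fits are separated, and in particular when all fits are accurate.

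## 1 Introduction

A micro-randomized trial (MRT) evaluates a mobile health intervention by randomizing each participant many times (Klasnja et al., 2015). The usual estimands are causal excursion effects (CEE), which describe how one treatment changes a proximal outcome given moderators $S_t$ chosen by the analyst. On the difference and relative risk scales, known randomization probabilities permit root-$n$ estimation however poorly the outcome is modeled (Boruvka et al., 2018; Qian et al., 2021; Cheng et al., 2023).

The odds ratio has no such guarantee. Doubly robust and orthogonal methods for conditional odds ratios leave a remainder of second order in the nuisance errors, and these errors must be small over the whole population (Tchetgen Tchetgen et al., 2010; Tan, 2019; Liu et al., 2021; Ge and Díaz, 2026). Yu and Qian (2025) developed this approach for MRTs. Their main theorem assumes Simple Randomization, meaning that treatment probabilities depend only on $S_t$. It uses a baseline log odds $r_t$ and a treatment probability $m_t$ among non-events. It gives consistency if one of these is correctly modeled for each $t$, and asymptotic normality if
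$$
\|\hat r_t-r_t^\star\|\,\|\hat m_t-m_t^\star\|=o_p(n^{-1/2})\quad\text{for every decision point } t. \tag{1}
$$
Under General Randomization, where treatment probabilities may depend on the whole history, their result for non-null effects needs a correct parametric association model. An MRT may have hundreds of decision points, and failure of both models at one of them can bias the estimate.

We show that accuracy is needed only on an unknown subset of the decision points, which may be a singleton. Our upper bounds hold under General Randomization.

1. Theorem 1 bounds the estimation error by the best trade-off, over subsets, between the nuisance error on a subset and a logarithmic price for its size. With overlapping features, (1) at one unknown decision point gives root-$n$ consistency.
2. Theorem 2 gives asymptotic normality and a consistent variance estimator under a condition weaker than (1). The limit is that of an estimator that is told the accurate decision points and their true baselines.
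3. Theorem 3 shows that the rate is minimax for every $T$ and every profile of baseline errors. Theorem 4 shows that our condition on the subsets cannot be dropped.

The starting point is classical: omitting a prognostic covariate from a randomized trial moves the odds ratio toward one (Gail et al., 1984). Neuhaus and Jewell (1993) explained this by convexity. We use the same convexity to obtain an estimating function whose bias has a known sign. Maximizing over one-sidedly biased estimates is also familiar, from intersection bounds (Chernozhukov et al., 2013), model-agnostic lower bounds (Zhang and Janson, 2020; Ji et al., 2023) and one-sided contamination (Carpentier et al., 2021). In our problem the parameter is a vector, the direction of the bias depends on that parameter, and the decision points are arbitrarily dependent.

The resulting robustness differs from multiple robustness (Han and Wang, 2013), which needs some model to be correct everywhere. It also needs no majority or plurality of valid equations, as is assumed for invalid instruments (Kang et al., 2016; Guo et al., 2018). To our knowledge it has not previously been established for the odds ratio.

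Section 2 describes the setting. Sections 3 and 4 present the two estimators, Section 5 gives the lower bounds, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Moderated Causal Excursion Odds Ratio

### 2.1 MRT Data Structure

We observe $n$ independent, identically distributed trajectories over decision points $t\in[T]=\{1,\dots,T\}$. Dependence within a trajectory is unrestricted. The history $H_t$ includes an eligibility indicator $I_t$ and a vector of moderators $S_t$. The treatment $A_t\in\{0,1\}$ equals one with probability $p_t(H_t)$, which is zero if $I_t=0$. The binary outcome $Y_{t,\Delta}$ is measured over a window of $\Delta\ge1$ decision points.

We write $\mathbb P_n$ for the sample average and $P$ for the expectation over a new trajectory. The Euclidean norm is $|\cdot|$. We set $x_+=\max(x,0)$ and $\|g\|_t^2=\mathbb E\{I_tg(S_t)^2\}$. Suprema are assumed measurable, and optimization problems need only be solved to within $1/n$.

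Preliminary nuisance fits come from an independent training sample, on which we condition. Asymptotic conditions on these fits may equally hold in probability, by passing to almost surely convergent subsequences.

### 2.2 Causal Assumptions and Identification

Consider the excursion that follows the trial before $t$, sets $A_t=a$, and then follows a reference policy $\pi$ for $\Delta-1$ steps. Let $\nu_{at}(S_t)$ be the probability of the outcome under this excursion, given $S_t$ and $I_t=1$. The effect of interest is
$$\mathrm{CEE}(t;S_t)=\operatorname{logit}\nu_{1t}(S_t)-\operatorname{logit}\nu_{0t}(S_t).$$

**Assumption 1.** Consistency and sequential ignorability hold. The functions $p_t$ are known, and $c_0\le p_t(H_t)\le1-c_0$ when $I_t=1$, for some $c_0>0$.

Under this assumption (Yu and Qian, 2025, equation (2)),
$$\nu_{at}(S_t)=\mathbb E\{\mathbb E(W_{t,\Delta}Y_{t,\Delta}\mid H_t,A_t=a)\mid S_t,I_t=1\}.$$
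Here $W_{t,\Delta}\le c_0^{1-\Delta}$ is the likelihood ratio of $\pi$ to the trial policy for $A_{t+1},\dots,A_{t+\Delta-1}$. Take any working regressions $\hat\mu_{at}(H_t)\in[0,1]$, and on $\{I_t=1\}$ define
$$
Z_{at}=\hat\mu_{at}+\frac{1(A_t=a)}{p_t^a(1-p_t)^{1-a}}\,(W_{t,\Delta}Y_{t,\Delta}-\hat\mu_{at}).
$$
Since $p_t$ is known, every choice of $\hat\mu_{at}$ gives
$$
\mathbb E(Z_{at}\mid S_t,I_t=1)=\nu_{at}(S_t). \tag{2}
$$

### 2.3 Estimand and the Doubly Robust Benchmark

For features $f_t=f_t(S_t)\in\mathbb R^d$, put $\theta_t(\beta)=f_t^\top\beta$.

**Assumption 2.**

(i) $\mathrm{CEE}(t;S_t)=\theta_t(\beta^\star)=:\theta_t^\star$ for all $t$, where $\beta^\star$ lies in a compact set $\Theta$.

(ii) $|f_t|\le K$, $\sup_{\beta\in\Theta}|\beta|\le K$, and $c_0\le\nu_{0t}\le1-c_0$.

No smoothness is assumed of the baselines $\nu_{0t}$, and they need not be related across $t$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $(c_0,K,\Delta)$.

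Under Simple Randomization, the nuisance functions in (1) are
$$
r_t^\star=\operatorname{logit}\nu_{0t},\qquad m_t^\star=\frac{p_t(1-\nu_{1t})}{p_t(1-\nu_{1t})+(1-p_t)(1-\nu_{0t})}.
$$
When $W_{t,\Delta}\equiv1$, the second is $\Pr(A_t=1\mid S_t,Y_{t,\Delta}=0,I_t=1)$. In general it is the $W_{t,\Delta}$-weighted version of that probability. At $\beta^\star$, the $t$-th term of the doubly robust estimating function has conditional mean equal to a positive multiple of $(e^{r_t^\star}-e^{r_t})(m_t^\star-m_t)f_t$. The scalar factor can have either sign.

**Remark 1.** Yu and Qian define $\beta^\star$ as a projection, but their theorem also relies on Assumption 2(i). For example, take $S_t=\emptyset$, $f_t=1$ and the true nuisance functions. Their population equation is then $\sum_ta_t\{e^{\mathrm{CEE}(t)-\beta}-1\}=0$ with weights $a_t\ge0$. Its root is generally not the projection if the effects differ.

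## 3 A Robust Estimator Under General Randomization

### 3.1 An Estimating Function with One-Sided Bias

Let
$$F_\theta(x)=\frac{xe^\theta}{1+x(e^\theta-1)},$$
so that the model reads $\nu_{1t}=F_{\theta_t^\star}(\nu_{0t})$. Primes denote derivatives in $x$. For a working baseline $q=q(S_t)\in[0,1]$, define
$$
U_t(\beta,q)=Z_{1t}-F_\theta(q)-F_\theta'(q)(Z_{0t}-q),\qquad\theta=\theta_t(\beta).
$$
This is the residual from the tangent line to $F_\theta$ at $q$. The function $F_\theta$ is concave for $\theta>0$ and convex for $\theta<0$. Lemma A.1 makes this quantitative:
$$
\mathbb E\{U_t(\beta,q)\mid S_t,I_t=1\}=g_1\,(\theta_t^\star-\theta)-g_2\,\theta\,(q-\nu_{0t})^2,\qquad c\le g_1,g_2\le C. \tag{3}
$$
The factors $g_1,g_2$ may depend on $(t,S_t,\beta,q)$. Thus an error in $q$ always makes the effect at $S_t$ appear smaller in absolute value.

We allow a class $\mathcal Q_t$ of working baselines at each decision point.

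**Assumption 3.** Each $\mathcal Q_t$ consists of $[0,1]$-valued functions of $S_t$. For every finitely supported probability $Q$ and every $\epsilon\in(0,1]$, its $L_2(Q)$ covering number at radius $\epsilon$ is at most $(2/\epsilon)^v$.

A list of $N$ fits from arbitrary learners satisfies this with $v=\log_2N$. We measure the error of a class by
$$
b_t=\inf_{q\in\mathcal Q_t}\mathbb E\big\{I_t(|\theta_t^\star|+n^{-1/2})(q-\nu_{0t})^2\big\}. \tag{4}
$$

To relate $b_t$ to (1), put
$$\rho_t^\star=\frac{1-\nu_{0t}}{1-\nu_{1t}}=1+\nu_{0t}(e^{\theta_t^\star}-1).$$
Under Simple Randomization, $\rho_t^\star=p_t(1-m_t^\star)/\{(1-p_t)m_t^\star\}$. A fit $\hat m_t$ bounded away from zero therefore yields a fit $\hat\rho_t$ with error $O(\|\hat m_t-m_t^\star\|_t)$. Under General Randomization, $\rho_t^\star$ takes the place of $m_t^\star$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $\hat r_t$, $\hat\rho_t$ and $q_t^0\in[0,1]$ be any fits of $r_t^\star$, $\rho_t^\star$ and $\nu_{0t}$, with $\|\cdot\|_t$-errors $\epsilon_r$, $\epsilon_\rho$ and $\epsilon_0$. The class (A.5), which is computed from these fits alone, satisfies Assumption 3 with $v\le Cd$, and*
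$$
b_t\le2n^{-1/2}\epsilon_0^2+C\min\big\{\epsilon_r\epsilon_\rho,\ |\beta^\star|\epsilon_r^2,\ \epsilon_\rho^2/\underline\theta_t\big\}.
$$
*Here $\underline\theta_t$ is the essential infimum of $|\theta_t^\star|$ on $\{I_t=1\}$, and the last entry is omitted if $\underline\theta_t=0$.*

We can always arrange $\epsilon_0\to0$. By (2), it suffices to use a universally consistent regression of $Z_{0t}$ on $S_t$, taking $\hat\mu_{0t}=0$ for this purpose (Györfi et al., 2002, Theorem 4.2). With this choice, the product rate in (1) at decision point $t$ implies $b_t=o(n^{-1/2})$.

### 3.2 Interlaced Sets of Decision Points

Fix weights $\omega(t)>0$ that sum to one. For a nonempty $G\subset[T]$ and numbers $x_t$, write
$$\omega(G)=\sum_{t\in G}\omega(t),\qquad x_G=\frac1{\omega(G)}\sum_{t\in G}\omega(t)x_t .$$
The analyst specifies a family $\mathcal G$ of nonempty subsets of $[T]$. The fits will need to be accurate on one unknown member of $\mathcal G$.

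Let $\sigma_t(\beta)=1$ if $\theta_t(\beta)\ge0$, and $\sigma_t(\beta)=-1$ otherwise. For a unit vector $u$, put
$$\Lambda_t(\beta,u)=\mathbb E\big[I_t\{\sigma_t(\beta)f_t^\top u\}_+^2\big].$$

**Definition 1.** The family $\mathcal G$ is *interlaced* with constant $\kappa>0$ if
$$
\Lambda_G(\beta,u)+\Lambda_{G'}(\beta,-u)\ge\kappa\quad\text{for all }G,G'\in\mathcal G,\ \beta\in\Theta,\ |u|=1. \tag{5}
$$

The condition rules out a hyperplane through the origin that separates the signed features on $G$ from those on $G'$. It involves only the laws of $(I_t,f_t)$. The members of $\mathcal G$ may be disjoint.

**Example 1 (all decision points).** For $\mathcal G=\{[T]\}$, condition (5) is the usual rank condition $\sum_t\omega(t)\mathbb E(I_tf_tf_t^\top)\succeq\kappa\,\mathrm{Id}$.

**Example 2 (overlapping features).** Suppose the measures $\Pr(I_t=1,f_t\in\cdot)$ are all at least as large as one measure $\varpi$ with $\int xx^\top d\varpi\succeq\kappa\,\mathrm{Id}$. The left side of (5) is then at least $\int(x^\top u)^2d\varpi$. Hence the family of all nonempty subsets, singletons included, is interlaced.

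**Example 3 (a time trend).** Let $f_t=(1,t/T)^\top$, $\omega(t)=1/T$ and $\Pr(I_t=1)\ge c_1$. Let $\mathcal G$ consist of the sets with the same positive number of decision points in each quarter of the study. This family is interlaced with $\kappa=c_1/54^2$ (Section A.3), so four accurate decision points suffice.

### 3.3 The Estimator and Its Oracle Inequality

Define
$$\phi_t(\beta,u)=I_t\,\sigma_t(\beta)\{\sigma_t(\beta)f_t^\top u\}_+ .$$
The known constant $B=K(1+c_0^{-\Delta})(1+e^{K^2})$ bounds $|\phi_tU_t|$. Put $\mathrm{pen}(G)=2B\sqrt{\log\{1/\omega(G)\}/n}$.

> **Algorithm 1: the estimator $\tilde\beta$.**
>
> **Step 1.** Compute
> $$M_t(\beta,u)=\sup_{q\in\mathcal Q_t}\mathbb P_n\{\phi_t(\beta,u)U_t(\beta,q)\},\qquad\Phi(\beta,u)=\max_{G\in\mathcal G}\{M_G(\beta,u)-\mathrm{pen}(G)\}.$$
> **Step 2.** Let $\tilde\beta$ minimize $R(\beta)=\sup_{|u|=1}\{\Phi(\beta,u)-\Phi(\beta,-u)\}$ over $\Theta$.

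Note that $\phi_t(\beta,u)-\phi_t(\beta,-u)=I_tf_t^\top u$. If $\mathcal G=\{[T]\}$ and each $\mathcal Q_t$ is a singleton, then $R(\beta)$ is the norm of an ordinary estimating equation. In general, the algorithm splits that equation into two parts that are each biased downward. It then maximizes each part over baselines and over sets of decision points.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\mathcal G$ is interlaced with constant $\kappa$. For all $n$, $T$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
|\tilde\beta-\beta^\star|\le\frac C\kappa\min_{G\in\mathcal G}\left[b_G+\sqrt{\frac{d+v+\log\{1/\omega(G)\}+\log(2/\alpha)}n}\,\right].
$$

Taking $G$ to be the $k$ best decision points gives the following.

**Corollary 1.** *In Example 2, use all nonempty subsets, equal weights and the classes of Proposition 1. Let $b_{(1)}\le\dots\le b_{(T)}$ be the ordered errors. For fixed $d$ and $\kappa$,*
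$$
|\tilde\beta-\beta^\star|=O_p\Big[\min_{1\le k\le T}\Big\{b_{(k)}+\sqrt{\log(eT/k)/n}\Big\}\Big].
$$
*Suppose also that $T$ is fixed and the fits are uniformly bounded. Then $\tilde\beta$ is consistent if, for **some** $t$, either $\hat r_t$ or $\hat\rho_t$ is consistent. It is root-$n$ consistent if*
$$\min_{t\in[T]}\ \|\hat r_t-r_t^\star\|_t\,\|\hat\rho_t-\rho_t^\star\|_t=O(n^{-1/2}).$$
*Under Simple Randomization, $m_t$ may replace $\rho_t$ in both statements, provided $\hat m_t$ is bounded away from zero.*

**Remark 2.** One correct model among the $2T$ is enough for consistency. If $T$ grows, any fixed positive fraction of accurate decision points preserves the root-$n$ rate. The algorithm uses neither the errors $b_t$ nor the number of accurate fits. If $|\beta^\star|=O(n^{-1/2})$, then every $b_t$ is $O(n^{-1/2})$ and no fit has to be accurate, in line with the robustness under the null found by Yu and Qian.

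**Remark 3.** The proof also gives a confidence set. Suppose $T,d,v,\kappa$ are fixed and $\min_Gb_G=O(n^{-1/2})$. By (A.4), for any $\lambda_n\to\infty$ the set $\{\beta\in\Theta:R(\beta)\le\lambda_n/\sqrt n\}$ has coverage tending to one and diameter $O_p(\lambda_n/\sqrt n)$.

## 4 An Asymptotically Normal Estimator

Once $\tilde\beta$ is available, (3) allows us to choose baselines and to detect inaccurate decision points. Let $\lambda_n\to\infty$, for example $\lambda_n=\log n$. Let $w_t(S_t)$ be weights uniformly bounded away from zero and infinity, possibly fitted on the training sample.

> **Algorithm 2: the estimator $\hat\beta$.**
>
> **Step 1.** For each $t$, let $\hat q_t\in\mathcal Q_t$ maximize $L_t(q)=\mathbb P_n\{I_t\sigma_t(\tilde\beta)U_t(\tilde\beta,q)\}$. Set $\hat G=\{t:L_t(\hat q_t)\ge-\lambda_n/\sqrt n\}$.
>
> **Step 2.** Let $\bar q_t\in\mathcal Q_t$ minimize $\mathbb P_n\{I_t(Z_{0t}-q)^2\}$, and put $\bar\nu_t=F_{\theta_t(\tilde\beta)}(\bar q_t)$. Form
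> $$\hat U=\sum_{t\in\hat G}I_tw_tU_t(\tilde\beta,\hat q_t)f_t,\qquad\hat J=\mathbb P_n\sum_{t\in\hat G}I_tw_t\bar\nu_t(1-\bar\nu_t)f_tf_t^\top.$$
> **Step 3.** Return $\hat\beta=\tilde\beta+\hat J^{-1}\mathbb P_n\hat U$ and $\hat V=\hat J^{-1}\mathbb P_n(\hat U\hat U^\top)\hat J^{-1}$, using a generalized inverse if needed.

**Theorem 2.** *Let the conditions of Theorem 1 hold, with the distribution, $T$, $v$, $\omega$ and $\mathcal G$ fixed. Suppose $\hat\mu_{at}$ and $w_t$ converge in $L_2$ to arbitrary limits $\mu_{at}'$ and $w_t'$. Suppose there is a set $G_0$, containing a member of $\mathcal G$, such that*
$$
\sqrt n\,b_t\to0\quad(t\in G_0),\qquad\sqrt n\,b_t/\lambda_n\to\infty\quad(t\notin G_0). \tag{6}
$$
*With $Z_{at}$ computed from $\mu_{at}'$, define*
$$U^\star=\sum_{t\in G_0}I_tw_t'U_t(\beta^\star,\nu_{0t})f_t,\qquad J=\sum_{t\in G_0}\mathbb E\{I_tw_t'\nu_{1t}(1-\nu_{1t})f_tf_t^\top\}.$$
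*Then $\Pr(\hat G=G_0)\to1$ and*
$$\sqrt n(\hat\beta-\beta^\star)=J^{-1}\sqrt n\,\mathbb P_nU^\star+o_p(1)\xrightarrow{d}N(0,V),\qquad V=J^{-1}\mathbb E(U^\star U^{\star\top})J^{-1}.$$
*Moreover, $\hat V\to V$ in probability.*

**Remark 4.** By Proposition 1, condition (1) implies (6) with $G_0=[T]$. Taking $\mathcal G=\{[T]\}$, Theorem 2 therefore covers the rate condition of Yu and Qian, and it does so under General Randomization.

No precision need be lost. If both of their nuisance fits are consistent, their limiting estimating function equals $U^\star$ with $w_t'=\omega(t)p_t(1-m_t^\star)(e^{-\theta_t^\star}+e^{r_t^\star})$. For these weights $V$ is their variance. By the linear expansion, averaging over cross-fitting folds (Chernozhukov et al., 2018) removes the cost of a separate training sample.

**Remark 5.** Condition (6) permits inconsistent or slowly converging fits outside $G_0$. It excludes errors $b_t$ of order between $n^{-1/2}$ and $\lambda_nn^{-1/2}$. In that range we do not claim normality, but Theorem 1 and Remark 3 still apply.

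### 4.1 Accuracy on Unknown Regions, and Other Link Functions

The proofs use neither the order of the decision points nor any relation among them. The index $t$ may therefore run over any finite list of pairs $(t,\mathcal S)$, where $\mathcal S$ is a region of moderator values and $I_t$ is replaced by $I_t1(S_t\in\mathcal S)$. Theorems 1 and 2 then hold verbatim. This gives a gain even when $T=1$. For a constant odds ratio and finitely many regions of positive probability, the baseline need only be accurate on one unknown region.

The logit may also be replaced by any link $h$ whose inverse is a distribution function with smooth log density $\ell$ satisfying $\ell''<0$ on $\mathbb R$. The probit and complementary log-log links qualify. Put $F_\theta(x)=h^{-1}\{h(x)+\theta\}$, and restrict the working baselines to $[c_0,1-c_0]$. Then
$$F_\theta''(x)=F_\theta'(x)\,h'(x)\,[\ell'\{h(x)+\theta\}-\ell'\{h(x)\}].$$
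On the relevant compact set, $-F_\theta''/\theta$ and $\partial_\theta F_\theta$ therefore lie between positive constants. Taylor's theorem gives (3), and $|F_\theta''|\le C|\theta|$. The proofs of Theorems 1 and 2 use only these two facts and the smoothness of $F$. Both theorems thus remain valid, with $B$ any bound on $|\phi_tU_t|$ and with $\partial_\theta F$ replacing $\nu(1-\nu)$ in $J$ and $\hat J$.

## 5 Lower Bounds

We first show that the rate in Corollary 1 cannot be improved. Let $\Delta=1$, $I_t=1$ and $p_t=1/2$. Let $S_t=S$ be uniform on $[0,1]$, and take the working class $\mathcal Q_t=\{1/2\}$. Let $f_t=f(S)$ be bounded, with first coordinate one and a nonsingular second moment matrix. Take $\Theta$ to be the unit ball.

Fix $\eta\in[n^{-1/2},1]$ and $0\le\varepsilon_1\le\dots\le\varepsilon_T\le1$. Let $\mathcal P$ be the set of laws with this design for which

- Assumptions 1 and 2 hold with $c_0=1/4$, and $|\beta^\star|\le\eta$;
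- for every $k$, the $k$-th smallest of the errors $\|\nu_{0t}-1/2\|_t$ is at most $\varepsilon_k$.

Put
$$\zeta_n=\min_{1\le k\le T}\Big\{\eta\varepsilon_k^2+\sqrt{\log(eT/k)/n}\Big\}.$$
Here $b_{(k)}\le(K+1)\eta\varepsilon_k^2$. Theorem 1 and Example 2 therefore give $|\tilde\beta-\beta^\star|=O_p(\zeta_n)$ uniformly over $\mathcal P$.

**Theorem 3.** *For all such $n,T,\eta,\varepsilon_1,\dots,\varepsilon_T$ and every estimator $\check\beta$,*
$$\sup_{\mathcal P}\ \Pr\big(|\check\beta-\beta^\star|\ge\zeta_n/192\big)\ge1/4.$$

Thus $\zeta_n$ is the minimax rate, and $\tilde\beta$ attains it without knowing $\eta$ or the $\varepsilon_k$. The next result concerns interlacing.

**Theorem 4.** *Let $\Delta=1$, $p_t=I_t/2$ and $\mathcal Q_t=\{1/2\}$. Fix $T$ and a joint law of the $(I_t,S_t)$, unaffected by treatment, under which each $S_t$ has no atoms on $\{I_t=1\}$. Let $\beta^\circ$ be an interior point of $\Theta$ at which every $|\theta_t(\beta^\circ)|$ is bounded away from zero. Suppose the left side of (5) vanishes at $(G,G',\beta^\circ,u)$.*

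*Then there is $\delta>0$ such that, for every $n$ and every estimator $\check\beta$,*
$$\Pr(|\check\beta-\beta^\star|\ge\delta/2)\ge1/4$$
*under some law that satisfies Assumptions 1 and 2 with $c_0=1/4$ and has an exactly correct working baseline throughout $G$ or throughout $G'$.*

Suppose, in this design, that $\Theta$ is the closure of its interior and that the effects are bounded away from zero over $\Theta$. The signs $\sigma_t(\beta)$ are then locally constant in $\beta$, so the infimum in (5) is attained at an interior point. Theorems 1 and 4 then give a characterization. Given correctness on an unknown member of $\mathcal G$, uniformly consistent estimation is possible if and only if $\mathcal G$ is interlaced. When it is possible, the root-$n$ rate is attainable.

## 6 Discussion

For the causal excursion odds ratio, an inaccurate baseline can be made to bias the estimating function in only one direction. Accurate decision points can therefore be used without being identified in advance, even when they are a small minority. Checking the fit at each decision point separately would not achieve this. In the proof of Theorem 3, a decision point with an inaccurate baseline is indistinguishable from one with an exact baseline and a smaller effect.

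The method depends on the effect model being correct across decision points. If it is not, a decision point with a truly smaller effect may be treated as one with a poor baseline. Our results are also theoretical. Algorithm 1 involves nonconvex optimization, the constant $B$ is conservative, and we have not studied numerical performance. Data-driven penalties, and designs whose randomization pools information across participants, are natural topics for further work.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Setup and Lemmas

Call a class of functions *regular* if it is bounded by $C$ and its $L_2(Q)$ covering numbers are at most $(C/\epsilon)^{C(d+v)}$, for all finitely supported $Q$ and $\epsilon\in(0,1]$. We use two standard facts.

**(E1)** For a regular class, $\mathbb E\sup_g|(\mathbb P_n-P)g|\le C\sqrt{(d+v)/n}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

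**(E2)** Let $\hat g_n$ be a data-dependent member of a regular class, which may change with $n$ but has fixed constants. If $P\hat g_n^2=o_p(1)$, then $(\mathbb P_n-P)\hat g_n=o_p(n^{-1/2})$. This follows from the local maximal inequality of Chernozhukov et al. (2014, Corollary 5.1).

The bounded linear functions $f_t^\top\beta$ and $f_t^\top u$, and the signs $\sigma_t(\beta)$, form VC-subgraph classes of dimension $O(d)$. They are therefore regular (van der Vaart and Wellner, 1996, Theorem 2.6.7). Every class used below is obtained from these, from $\mathcal Q_t$, and from fixed bounded functions by a bounded number of Lipschitz operations. All of them are thus regular.

**Lemma A.1.** *Identity (3) holds, and $|U_t(\beta,q)-U_t(\beta,\nu_{0t})|\le C|\theta_t(\beta)|\,|q-\nu_{0t}|$.*

*Proof.* Write $\nu=\nu_{0t}$ and $a=e^\theta-1$. By (2), the conditional mean of $U_t$ is
$$\{F_{\theta_t^\star}(\nu)-F_\theta(\nu)\}+\{F_\theta(\nu)-F_\theta(q)-F_\theta'(q)(\nu-q)\}.$$
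We have $\partial_\theta F_\theta(\nu)=F_\theta(\nu)\{1-F_\theta(\nu)\}\in[c,C]$ for $|\theta|\le K^2$. The first bracket is therefore $g_1(\theta_t^\star-\theta)$. Since $F_\theta'(q)=e^\theta/(1+aq)^2$, the second bracket equals
$$-\frac{e^\theta a\,(q-\nu)^2}{(1+a\nu)(1+aq)^2}.$$
The quantities $a/\theta$ (read as one at $\theta=0$), $1+a\nu$ and $1+aq$ lie in $[c,C]$, which proves (3).

Finally, $\partial_qU_t=-F_\theta''(q)(Z_{0t}-q)$, and $|F_\theta''(q)|=2e^\theta|a|/(1+aq)^3\le C|\theta|$. ∎

Let $D_t=\sup_{\beta,u,q}|(\mathbb P_n-P)\{\phi_t(\beta,u)U_t(\beta,q)\}|$.

**Lemma A.2.** *With probability at least $1-\alpha$, simultaneously for all nonempty $G\subset[T]$,*
$$D_G\le\mathrm{pen}(G)+\xi,\qquad\xi:=C\sqrt{(d+v)/n}+2B\sqrt{\log(2/\alpha)/n}.$$

*Proof.* Replacing one trajectory changes $D_t$ by at most $2B/n$. By the bounded differences inequality, $X_t=(D_t-\mathbb ED_t)_+$ satisfies $\Pr(X_t>x)\le e^{-nx^2/(2B^2)}$ for $x\ge0$. Hence $\Xi_t=e^{nX_t^2/(4B^2)}$ satisfies $\Pr(\Xi_t>y)\le y^{-2}$ for $y\ge1$, and $\mathbb E\Xi_t\le2$.

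By Markov's inequality, $\sum_t\omega(t)\Xi_t\le2/\alpha$ with probability at least $1-\alpha$. On this event, Jensen's inequality gives, for every $G$,
$$e^{nX_G^2/(4B^2)}\le\Xi_G\le\frac2{\alpha\,\omega(G)}.$$
Take logarithms and square roots, and bound $\mathbb ED_t$ by (E1). ∎

Let $\bar M_t(\beta,u)=\sup_{q\in\mathcal Q_t}P\{\phi_t(\beta,u)U_t(\beta,q)\}$, so that $|M_t-\bar M_t|\le D_t$.

**Lemma A.3.** *For every unit vector $u$,*
$$-Cb_t\le\bar M_t(\beta^\star,u)\le0. \tag{A.1}$$
*If $\beta\in\Theta$, $\delta=|\beta^\star-\beta|>0$ and $u=(\beta^\star-\beta)/\delta$, then*
$$\bar M_t(\beta,u)\ge c\delta\Lambda_t(\beta,u)-Cb_t,\qquad\bar M_t(\beta,-u)\le-c\delta\Lambda_t(\beta,-u). \tag{A.2}$$

*Proof.* At $\beta^\star$, identity (3) gives
$$P(\phi_tU_t)=-\mathbb E\big[I_t\{\sigma_t(\beta^\star)f_t^\top u\}_+\,g_2|\theta_t^\star|(q-\nu_{0t})^2\big].$$
Taking the supremum over $q$ proves (A.1).

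For (A.2), put $x=\sigma_t(\beta)f_t^\top u$ and $\theta=\theta_t(\beta)$. Then $\sigma_t(\beta)(\theta_t^\star-\theta)=\delta x$, and (3) gives
$$P\{\phi_t(\beta,\pm u)U_t(\beta,q)\}=\mathbb E\big[I_t(\pm x)_+\{g_1\delta x-g_2|\theta|(q-\nu_{0t})^2\}\big]. \tag{A.3}$$
With the minus sign, this is at most $-c\delta\Lambda_t(\beta,-u)$ for every $q$.

With the plus sign, only $\{x>0\}$ contributes. On that set $|\theta|=\sigma_t(\beta)\theta<\sigma_t(\beta)\theta_t^\star\le|\theta_t^\star|$. So (A.3) is at least
$$c\delta\Lambda_t(\beta,u)-C\,\mathbb E\{I_t|\theta_t^\star|(q-\nu_{0t})^2\}.$$
Take the supremum over $q$. ∎

### A.2 The Oracle Inequality

Work on the event of Lemma A.2. Fix $G\in\mathcal G$ and put $\mathcal E_G=Cb_G+2\,\mathrm{pen}(G)+2\xi$.

By (A.1), $M_{G'}(\beta^\star,u)-\mathrm{pen}(G')\le\xi$ for every $G'\in\mathcal G$. Using the single set $G$ for a lower bound, we obtain for all unit $u$
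$$-Cb_G-2\,\mathrm{pen}(G)-\xi\le\Phi(\beta^\star,u)\le\xi.$$
For $\beta\ne\beta^\star$, take $\delta$ and $u$ as in Lemma A.3. The same argument with (A.2) gives
$$\Phi(\beta,u)\ge c\delta\Lambda_G(\beta,u)-Cb_G-2\,\mathrm{pen}(G)-\xi,$$
$$\Phi(\beta,-u)\le-c\delta\min_{G'\in\mathcal G}\Lambda_{G'}(\beta,-u)+\xi.$$
Subtracting and applying (5), we conclude that
$$R(\beta^\star)\le\mathcal E_G,\qquad R(\beta)\ge c\kappa|\beta-\beta^\star|-\mathcal E_G\quad(\beta\in\Theta). \tag{A.4}$$
Since $R(\tilde\beta)\le R(\beta^\star)+1/n$, we have $c\kappa|\tilde\beta-\beta^\star|\le2\mathcal E_G+1/n$. The event does not depend on $G$, so we may minimize over $G\in\mathcal G$. This proves Theorem 1. ∎

### A.3 Proposition 1 and Example 3

*Proof of Proposition 1.* For $\gamma\in\mathbb R^d$ and $\tau\ge0$, write $x=f_t(s)^\top\gamma$. Let $\operatorname{clip}$ denote truncation to $[0,1]$. The class consists of the functions
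$$
q_{\gamma,\tau}(s)=\begin{cases}q_t^0(s),&|x|\le n^{-1/2},\\ \operatorname{expit}\hat r_t(s),&n^{-1/2}<|x|\le\tau,\\ \operatorname{clip}\big[\{\hat\rho_t(s)-1\}/(e^x-1)\big],&|x|>\max(\tau,n^{-1/2}).\end{cases} \tag{A.5}
$$
The last expression is monotone in $x$ on each open half-line. For fixed $(s,y)$, whether $y<q_{\gamma,\tau}(s)$ is therefore determined by the signs of at most six affine functions of $(\gamma,\tau)$. Four of them locate the case in (A.5), and one on each half-line makes the comparison with $y$.

Counting the faces of a hyperplane arrangement, the subgraphs cut out at most $\{CN/(d+1)\}^{d+1}$ subsets of any $N\ge d+1$ points. The VC-subgraph dimension is thus $O(d)$, which gives Assumption 3 with $v\le Cd$.

Now take $\gamma=\beta^\star$. The weight in (4) is at most $2n^{-1/2}$ in the first case of (A.5), and at most $2|\theta_t^\star|$ in the other two. In the third case $\nu_{0t}=(\rho_t^\star-1)/(e^{\theta_t^\star}-1)$, so $|q_{\gamma,\tau}-\nu_{0t}|\le C|\hat\rho_t-\rho_t^\star|/|\theta_t^\star|$. Therefore
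$$b_t\le2n^{-1/2}\epsilon_0^2+2\min(\tau,K|\beta^\star|)\,\epsilon_r^2+\frac{C\epsilon_\rho^2}{\max(\tau,\underline\theta_t,n^{-1/2})}.$$
The three entries of the minimum come from $\tau=\epsilon_\rho/\epsilon_r$, $\tau\to\infty$ and $\tau=0$. If $\epsilon_r=0$, use $\tau\to\infty$. ∎

*Verification of Example 3.* Let $l(x)=u_0+u_1x$ with $|u|=1$. Then $\max\{|l(0)|,|l(1)|\}\ge1/3$. If $u_1=0$, then $|l|=1$. Otherwise let $x_0$ be the root of $l$. For $x\in[0,1]$ with $|x-x_0|\ge1/8$,
$$1/3\le|u_1|(|x-x_0|+1)\le9|l(x)|.$$
The interval $(x_0-1/8,x_0+1/8)$ meets at most two of the quarters $((j-1)/4,j/4]$. The sign $\sigma_t(\beta)$ is monotone in $t$, so it varies within at most one quarter. On some quarter, therefore, $\sigma_t(\beta)l(t/T)$ has constant sign and absolute value at least $1/27$. That quarter contains one fourth of $G$ and one fourth of $G'$. Hence one of the two terms in (5) is at least $c_1/(4\cdot27^2)$. ∎

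## B Proof of Theorem 2

### B.1 Setup and Lemmas

In this section constants may also depend on the bounds for $w_t$. Theorem 1 and (6) give $|\tilde\beta-\beta^\star|=O_p(n^{-1/2})$. Applying (5) with $G=G'\subset G_0$ shows that $J$ is nonsingular. Define
$$\Gamma_t(q)=I_t\{U_t(\tilde\beta,q)-U_t(\tilde\beta,\nu_{0t})\},\qquad e_t(q)=P\{I_t|\theta_t(\tilde\beta)|(q-\nu_{0t})^2\},$$
and write $\tilde\sigma_t=\sigma_t(\tilde\beta)$. Lemma A.1 gives
$$P\Gamma_t^2\le Ce_t,\qquad-Ce_t\le P(\tilde\sigma_t\Gamma_t)\le-ce_t,\qquad|P(w_tf_t\Gamma_t)|\le Ce_t. \tag{B.1}$$
Let $e_t^\star(q)$ be the expectation in (4). Since $|\theta_t(\tilde\beta)-\theta_t^\star|\le K|\tilde\beta-\beta^\star|$,
$$e_t^\star(q)-n^{-1/2}-K|\tilde\beta-\beta^\star|\le e_t(q)\le(1+K\sqrt n\,|\tilde\beta-\beta^\star|)\,e_t^\star(q). \tag{B.2}$$

**Lemma B.1.** $\Pr(\hat G=G_0)\to1$.

*Proof.* We have $L_t(q)=L_t(\nu_{0t})+\mathbb P_n\{\tilde\sigma_t\Gamma_t(q)\}$. By (3) and (E1), $L_t(\nu_{0t})=O_p(n^{-1/2})$. Applying (E1), (B.1) and (B.2) to the second term gives
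$$-O_p(1)\,b_t-O_p(n^{-1/2})\le L_t(\hat q_t)\le-cb_t+O_p(n^{-1/2}).$$
By (6), $\sqrt n\,L_t(\hat q_t)/\lambda_n$ tends in probability to zero for $t\in G_0$, and to $-\infty$ for $t\notin G_0$. ∎

**Lemma B.2.** *For $t\in G_0$, both $e_t(\hat q_t)$ and $\mathbb P_n\{w_tf_t\Gamma_t(\hat q_t)\}$ are $o_p(n^{-1/2})$.*

*Proof.* Choose $q_t^\circ\in\mathcal Q_t$ with $e_t^\star(q_t^\circ)\le b_t+1/n$. By (B.2), $e_t(q_t^\circ)=o_p(n^{-1/2})$. The inequality $L_t(\hat q_t)\ge L_t(q_t^\circ)-1/n$ and (B.1) imply
$$c\,e_t(\hat q_t)\le Ce_t(q_t^\circ)+|(\mathbb P_n-P)\{\tilde\sigma_t\Gamma_t(\hat q_t)\}|+|(\mathbb P_n-P)\{\tilde\sigma_t\Gamma_t(q_t^\circ)\}|+1/n.$$
By (E1), the right side is $O_p(n^{-1/2})$. Hence $P\Gamma_t^2=o_p(1)$ at both $\hat q_t$ and $q_t^\circ$. Now (E2) improves the right side to $o_p(n^{-1/2})$. The second claim follows from (E2) and the last inequality in (B.1). ∎

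### B.2 Asymptotic Normality of $\hat\beta$

Work on $\{\hat G=G_0\}$, and put $U^\circ(\beta)=\sum_{t\in G_0}I_tw_tU_t(\beta,\nu_{0t})f_t$. Lemma B.2 gives
$$\mathbb P_n\hat U=\mathbb P_nU^\circ(\tilde\beta)+o_p(n^{-1/2}).$$
The convergence of $\tilde\beta$, $\hat\mu_{at}$ and $w_t$ gives $P|U^\circ(\tilde\beta)-U^\star|^2=o_p(1)$. Since $PU^\star=0$, fact (E2) yields
$$(\mathbb P_n-P)U^\circ(\tilde\beta)=\mathbb P_nU^\star+o_p(n^{-1/2}).$$
By (2) and a Taylor expansion,
$$PU^\circ(\tilde\beta)=\sum_{t\in G_0}P\big[I_tw_t\{F_{\theta_t^\star}(\nu_{0t})-F_{\theta_t(\tilde\beta)}(\nu_{0t})\}f_t\big]=-J(\tilde\beta-\beta^\star)+o_p(n^{-1/2}).$$

Next, $P\{I_t(Z_{0t}-q)^2\}$ equals $\|q-\nu_{0t}\|_t^2$ plus a term free of $q$. Also $\inf_q\|q-\nu_{0t}\|_t^2\le\sqrt n\,b_t\to0$ for $t\in G_0$. By (E1), $\|\bar q_t-\nu_{0t}\|_t=o_p(1)$, and a second application of (E1) gives $\hat J\to J$. Combining these results,
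$$\hat\beta-\beta^\star=(\mathrm{Id}-\hat J^{-1}J)(\tilde\beta-\beta^\star)+\hat J^{-1}\mathbb P_nU^\star+o_p(n^{-1/2})=J^{-1}\mathbb P_nU^\star+o_p(n^{-1/2}).$$
The central limit theorem gives the limit law.

Finally, (B.1) and Lemma B.2 give $P|\hat U-U^\star|^2=o_p(1)$. Applying (E1) to the entries of $\hat U\hat U^\top$ shows that $\hat V\to V$. ∎

## C Proofs of Theorems 3 and 4

Both proofs hide variation in the baseline behind random signs on a fine partition, a device used by Robins and Ritov (1997) and Balakrishnan et al. (2023). They also use the following testing bound. Suppose two mixtures of laws have parameters at distance $\delta$, and their total variation distance is at most $1/2$. Then any estimator errs by at least $\delta/2$ with probability at least $1/4$ under some component of one of the mixtures.

### C.1 A Lemma

**Lemma C.1.** *Let $\theta\ne0$ and $\bar\theta/\theta\in(0,1]$. Define $z=z(\theta,\bar\theta)\in[0,1)$ by*
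$$z^2=\frac{\tanh\{(\theta-\bar\theta)/2\}}{\tanh(\theta/2)}.$$
*Then the two risk pairs $(\nu,F_\theta(\nu))$ with $\nu=(1\pm z)/2$ have average $(1/2,\operatorname{expit}\bar\theta)$.*

*Proof.* Put $a=\tanh(\theta/2)$ and $\bar a=\tanh(\bar\theta/2)$. Then $2F_\theta\{(1\pm z)/2\}-1=(a\pm z)/(1\pm az)$. The average of these two numbers is $a(1-z^2)/(1-a^2z^2)$. Substituting $z^2=(a-\bar a)/\{a(1-a\bar a)\}$ gives $\bar a=2\operatorname{expit}\bar\theta-1$. ∎

### C.2 Proof of Theorem 3

*Parameters.* Taking $k=T$ shows that $\zeta_n\le2\eta$. Put
$$\delta=\zeta_n/96,\qquad\bar\theta=\eta/2,\qquad\theta=\bar\theta+\delta\le\eta,\qquad z=z(\theta,\bar\theta).$$
We compare $\beta^\star=(\bar\theta,0,\dots,0)^\top$ with $\beta^\star=(\theta,0,\dots,0)^\top$. Since $\tanh x\ge0.9x$ on $[0,1/4]$, we have $z^2\le3\delta/\eta\le1/16$.

Let $k$ be the number of indices $j$ with $\eta\varepsilon_j^2<\zeta_n/2$. Then $z/2\le\varepsilon_j$ for all $j>k$. The error constraints of $\mathcal P$ are therefore met whenever at least $k$ decision points have error zero and the others have error $z/2$.

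*Blocks.* If $k\ge1$, divide $[T]$ into $N=\lfloor T/k\rfloor$ blocks of size at least $k$. If $k=0$, use a single block. Give each individual one pair of potential outcomes $(Y(0),Y(1))$ per block, independently across blocks given $S$. The outcome at $t$ is $Y(A_t)$ from the block containing $t$. Treatments are independent fair coins.

For risks $(\nu_0,\nu_1)$, let the pair have law
$$\Pr(y_0,y_1)=\tfrac14\{1+(2y_0-1)(2\nu_0-1)+(2y_1-1)(2\nu_1-1)\}. \tag{C.1}$$
This is affine in the risks. It is a probability law for all risks used below, since $|2\nu_0-1|\le1/4$ and $|2\nu_1-1|\le\tanh(\theta/2)+z\le3/4$. We allow the estimator to observe all these pairs, which can only help it.

*Hypotheses.* Under the null law $P_0$, every block has risks $(1/2,\operatorname{expit}\bar\theta)$.

Under the alternative, if $k\ge1$, choose one block uniformly at random and give it risks $(1/2,\operatorname{expit}\theta)$. Give every remaining block risks
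$$\nu_0(s)=\{1+z\varsigma(s)\}/2,\qquad\nu_1(s)=F_\theta\{\nu_0(s)\}.$$
Here $\varsigma$ is constant on each of $L$ equal subintervals of $[0,1]$. Its values are uniform signs, independent across intervals and blocks. The null law and every realization of the alternative belong to $\mathcal P$.

With probability at least $1-n^2/L$, no two individuals fall in the same interval. On that event they receive independent signs. By Lemma C.1 and (C.1), averaging over the signs then gives each remaining block exactly its null law. If $k=0$, taking $L$ large completes the proof.

*The chosen block.* If $k\ge1$, the alternative mixture is within $n^2/L$ in total variation of $\bar P=N^{-1}\sum_jP_j^n$, where $P_j$ differs from $P_0$ only in block $j$. With $a,\bar a$ as in Lemma C.1,
$$\chi^2(P_j\,\|\,P_0)=\frac{(a-\bar a)^2}{1-\bar a^2}\le\delta^2.$$
The $N$ likelihood ratios are independent under $P_0^n$, so $\chi^2(\bar P\,\|\,P_0^n)\le(e^{n\delta^2}-1)/N$.

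Since $\eta\varepsilon_k^2<\zeta_n/2$, the definition of $\zeta_n$ gives $n\zeta_n^2\le4\log(eT/k)\le4\log(2eN)$. With $\gamma=4/96^2$, the inequality $x^\gamma-1\le\gamma(x-1)$ yields
$$\chi^2(\bar P\,\|\,P_0^n)\le\frac{(2eN)^\gamma-1}N\le2e\gamma<0.01.$$
The two hypotheses are thus within $0.05+n^2/L$ in total variation. Take $L$ large and apply the testing bound. ∎

### C.3 Proof of Theorem 4

Write $\sigma_t=\sigma_t(\beta^\circ)$. By hypothesis, almost surely on $\{I_t=1\}$, we have $\sigma_tf_t^\top u\le0$ for $t\in G$ and $\sigma_tf_t^\top u\ge0$ for $t\in G'$.

Put $\beta'=\beta^\circ+\delta u$. For small $\delta>0$, the point $\beta'$ lies in $\Theta$ and $\theta_t(\beta')$ has sign $\sigma_t$. Define
$$\bar\theta_t=\sigma_t\min\{|\theta_t(\beta^\circ)|,|\theta_t(\beta')|\}.$$
Then $\bar\theta_t=\theta_t(\beta')$ for $t\in G$, and $\bar\theta_t=\theta_t(\beta^\circ)$ for $t\in G'$.

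Partition the range of each $S_t$ into $L$ cells, each with probability at most $1/L$ on $\{I_t=1\}$. Let $\varsigma_t$ take uniform signs on these cells, independently across cells and decision points. For $\beta\in\{\beta^\circ,\beta'\}$, set
$$\nu_{0t}=\big[1+\varsigma_t\,z\{\theta_t(\beta),\bar\theta_t\}\big]/2,\qquad\nu_{1t}=F_{\theta_t(\beta)}(\nu_{0t}).$$
Draw the outcomes independently given the moderators and treatments, and set them to zero when $I_t=0$.

The effects are bounded away from zero, so $z\le1/2$ for a small $\delta$ that does not depend on $n$. Assumption 2 therefore holds with $c_0=1/4$. The working baseline $1/2$ is exact on $G$ under $\beta'$, and exact on $G'$ under $\beta^\circ$.

With probability at least $1-Tn^2/L$, no two eligible individuals share a cell at any decision point. On that event, Lemma C.1 shows that both mixtures agree with the law that has risks $(1/2,\operatorname{expit}\bar\theta_t)$. Their total variation distance is thus at most $Tn^2/L$. Take $L$ large and apply the testing bound. ∎

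## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *J. Amer. Statist. Assoc.* 113.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Cheng, Z., Bell, L. and Qian, T. (2023). Efficient and globally robust causal excursion effect estimation. arXiv preprint.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

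Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.

Ge, J. and Díaz, I. (2026). Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

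Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Klasnja, P. et al. (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychol.* 34.

Liu, M., Zhang, Y. and Zhou, D. (2021). Double/debiased machine learning for logistic partially linear model. *Econom. J.* 24.

Neuhaus, J. M. and Jewell, N. P. (1993). A geometric approach to assess bias due to omitted covariates in generalized linear models. *Biometrika* 80.

Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. *Biometrika* 108.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

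Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statist. Probab. Lett.* 155.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Yu, J. and Qian, T. (2025). Robust estimation of moderated causal excursion odds ratio in micro-randomized trials. arXiv:2509.20555.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv preprint.
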